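# A short proof of stability and sensitivity for optimization with first order dominance constraints

Claude

*Autonomous unpublished manuscript*

*Mathematics Subject Classification.* 90C15, 90C31, 90C34.

*Key words and phrases.* Stochastic dominance, semi-infinite optimization, Lipschitz stability, directional differentiability.

## Abstract

We give short proofs of the stability and sensitivity theorems of Dentcheva, Henrion and Ruszczyński for problems with a first order stochastic dominance constraint on a compact interval. Under their differential uniform dominance condition, all feasible points needed in the analysis can be found on line segments. One mean value formula gives the Lipschitz estimates for the feasible sets. For a smooth objective, the same formula and one separation of convex sets give the dual utility functions and, for continuous perturbations of the constraint, the upper bound on the directional derivative of the optimal value. Neither metric regularity nor a duality theorem for semi-infinite programs is used. As in the original work, the matching lower bound assumes Lipschitz stability of optimal solutions.

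## 1 Introduction

A random outcome dominates a benchmark in the first order when it is at least as likely as the benchmark to reach any given level. Imposing this requirement at the levels of a compact interval $I=[a,b]$ leads to the model

$$
\begin{aligned}
\min\ & f(z)\\
\text{s.t. } & P[g(z,V)\ge\eta]\ge P[Y\ge\eta],\quad \eta\in I,\\
& z\in Z,
\end{aligned}\tag{1}
$$

studied in [5]. Here $V$ is a random vector in $\mathbb R^s$ and $Y$ is a random variable. Throughout, $f:\mathbb R^n\to\mathbb R$ and $g:\mathbb R^n\times\mathbb R^s\to\mathbb R$ are continuous, and $Z\subset\mathbb R^n$ is nonempty, closed and convex.

Dentcheva, Henrion and Ruszczyński [3] obtained two main results on the dependence of (1) on the laws of $V$ and $Y$. Both assume a constraint qualification at the solutions.

- If $f$ is locally Lipschitz and the solution set is nonempty and bounded, then the localized solution sets are upper semicontinuous and the localized optimal values satisfy a Lipschitz-type estimate.
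- If the objective and the perturbation are smooth, and the solution is unique and Lipschitz stable, then the optimal value has a directional derivative given by dual utility functions.

We prove both results, together with the separate upper and lower bounds that make up the second.

The proofs in [3] rest on general perturbation theory. For stability, the constraint qualification is converted into metric regularity of a multifunction with values in $\mathcal C(I)$ by Robinson's theorem [14], and then into a Lipschitz property of its inverse. For the upper bound, an almost feasible point is built from a tangent direction and corrected by a stability theorem for parametric systems [2, Thm. 2.87]. The best direction is evaluated by semi-infinite duality [2, Thm. 5.106], and the multiplier rule is taken from [5]. Recent estimates for general value functions [1, 11] also work through regularity properties of the constraint system. Convex problems with dominance constraints of higher order are treated in [4].

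We replace these tools by formula (10) and Lemma 3.2. The formula shows that a short step toward a point that strictly satisfies the linearized constraints gives an exactly feasible point, so no correction is needed. The lemma produces either such a step or a dual utility function. Beyond calculus and integration theory, the proofs use two textbook facts:

- two disjoint nonempty convex subsets of a normed space, one of them open, can be separated by a nonzero continuous linear functional;
- every positive linear functional on $\mathcal C(I)$ is integration against a finite nonnegative measure.

The argument also removes the differentiability assumption on the perturbation made in [3, Thm. 3.4].

The underlying ideas are classical. Restoring feasibility by a convex combination with a Slater point is Robinson's device for convex systems [13], and strictly feasible directions appear in the constraint qualification of Mangasarian and Fromovitz [10]. Our separation is the usual one for the multiplier rule of John [7], with the perturbation parameter as an extra variable. Multiplier bounds for derivatives of optimal values go back to Gauvin and Tolle [6] and Lempio and Maurer [9]; see also [12]. Theorem 2.1 is due to Klatte [8], and we include a standard compactness proof for completeness. Our proof of the lower bound shortens the calculation in [3].

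Section 2 treats stability and Section 3 treats sensitivity. Results of [3] are numbered as in the preprint. Remark 3.7 records two misprints and one implicit assumption in its sensitivity statements.

## 2 Stability

Let $p_0=(\mu_0,\nu_0)$ consist of the laws of $V$ and $Y$, and put $H(z,\eta)=\{v: g(z,v)\ge\eta\}$. For a pair $p=(\mu,\nu)$ of finite Borel measures on $\mathbb R^s$ and $\mathbb R$, possibly signed, define

$$
G_p(z,\eta)=\mu(H(z,\eta))-\nu([\eta,\infty)),\qquad G=G_{p_0}.
$$

We write $G_p(z)$ for the bounded Borel function $G_p(z,\cdot)$ on $I$. Inequalities between such functions hold at every point of $I$, and $o(\cdot)$ terms are uniform on $I$. For an open set $Q\subset\mathbb R^n$, the feasible set, the localized optimal value and the localized solution set are

$$
\begin{aligned}
\Phi(p)&=\{z\in Z: G_p(z)\ge0\},\\
\varphi_Q(p)&=\inf\{f(z): z\in\Phi(p)\cap\operatorname{cl}Q\},\\
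\Psi_Q(p)&=\{z\in\Phi(p)\cap\operatorname{cl}Q: f(z)=\varphi_Q(p)\}.
\end{aligned}
$$

The subscript is omitted when $Q=\mathbb R^n$.

In this section $p$ ranges over pairs of probability measures, with the metric of [3]:

$$
\alpha(p,p')=\max\Big\{\sup_{B\in\mathcal B}|\mu(B)-\mu'(B)|,\ \sup_{\eta\in\mathbb R}|\nu([\eta,\infty))-\nu'([\eta,\infty))|\Big\}.
$$

The family $\mathcal B$ consists of the sets $H(z,\eta)$ with $z\in Z$, $\eta\in I$, and the cells $v+\mathbb R^s_-$ with $v\in\mathbb R^s$. All we need from this definition is

$$
|G_p(z)-G_{p'}(z)|\le2\alpha(p,p'),\qquad z\in Z.\tag{2}
$$

We begin with Klatte's theorem in the form of [3, Thm. 2.1].

**Theorem 2.1** *Assume the following.*

1. *$\Psi(p_0)$ is nonempty and bounded.*
2. *$\Phi$ has a closed graph.*
3. *For each $z^0\in\Psi(p_0)$ there are $\varepsilon,L>0$ such that, whenever $\alpha(p,p_0)\le\varepsilon$ and $\|z-z^0\|\le\varepsilon$,*
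$$
d(z,\Phi(p_0))\le L\alpha(p,p_0)\quad\text{if } z\in\Phi(p),\tag{3}
$$
$$
d(z,\Phi(p))\le L\alpha(p,p_0)\quad\text{if } z\in\Phi(p_0).\tag{4}
$$
4. *$f$ is locally Lipschitz.*

*Then, for every bounded open set $Q\supset\Psi(p_0)$:*

(a) *$\Psi_Q(p)\neq\emptyset$ for all $p$ near $p_0$;*

(b) *every open set containing $\Psi_Q(p_0)=\Psi(p_0)$ contains $\Psi_Q(p)$ for all $p$ near $p_0$;*

(c) *there is $L^*>0$ such that $|\varphi_Q(p)-\varphi_Q(p_0)|\le L^*\alpha(p,p_0)$ for all $p$ near $p_0$.*

**Proof.** Put $m=\varphi(p_0)=\varphi_Q(p_0)$ and let $C$ be a Lipschitz constant of $f$ on $\operatorname{cl}Q$. Fix $z^0\in\Psi(p_0)$. For $p$ near $p_0$, (4) gives a point of $\Phi(p)$ within $L\alpha(p,p_0)$ of $z^0$, hence in $Q$. The compact set $\Phi(p)\cap\operatorname{cl}Q$ is therefore nonempty. This proves (a) and

$$
\varphi_Q(p)\le m+CL\alpha(p,p_0).\tag{5}
$$

Let $p_k\to p_0$ and $z_k\in\Psi_Q(p_k)$. A subsequence of $(z_k)$ converges to some $\bar z$. We have $\bar z\in\Phi(p_0)$ by assumption 2 and $f(\bar z)\le m$ by (5). Thus $\bar z\in\Psi(p_0)$, which proves (b).

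If (c) failed, then in view of (5) we could choose these sequences with $f(z_k)<m-k\alpha(p_k,p_0)$. Apply (3) at $\bar z$, with its constant $\bar L$. For large $k$ in the subsequence, it gives $y_k\in\Phi(p_0)\cap Q$ with $\|y_k-z_k\|\le\bar L\alpha(p_k,p_0)$. Then

$$
m\le f(y_k)\le f(z_k)+C\bar L\alpha(p_k,p_0)<m
$$

as soon as $k\ge C\bar L$, a contradiction. ∎

Assumption 2 always holds [3, Thm. 2.3].

**Theorem 2.2** *The mapping $\Phi$ has a closed graph.*

**Proof.** Let $z_k\to z$. If $g(z,v)<\eta$, then $g(z_k,v)<\eta$ for large $k$. Fatou's lemma therefore gives, for every finite nonnegative measure $\mu$,

$$
\limsup_{k\to\infty}\mu(H(z_k,\eta))\le\mu(H(z,\eta)).\tag{6}
$$

If also $z_k\in\Phi(p_k)$ and $p_k\to p$, then $z\in Z$, and $G_p(z_k)\ge-2\alpha(p_k,p)$ by (2). Now (6) yields $G_p(z)\ge0$. ∎

To verify assumption 3 we use the constraint qualification of [3, 5]. Gradients are taken with respect to $z$.

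**Definition 2.3** *The* differential uniform dominance condition *holds at $z^0\in Z$ if:*

(i) *for $z$ near $z^0$ and $\eta\in I$, the function $\mu_0(H(z,\eta))$ is continuous in $\eta$ and differentiable in $z$, with a gradient jointly continuous in $(z,\eta)$;*

(ii) *$\nu_0([\eta,\infty))$ is continuous in $\eta$;*

(iii) *the affine mapping $\ell:\mathbb R^n\to\mathcal C(I)$ given by*
$$
\ell(y)=G(z^0)+\langle\nabla G(z^0),y-z^0\rangle\tag{7}
$$
*satisfies $\min_I\ell(z^1)>0$ for some $z^1\in Z$.*

**Lemma 2.4** *Under this condition,*

$$
G(z)=\ell(z)+o(\|z-z^0\|)\quad\text{as } z\to z^0,\tag{8}
$$

*and in particular*

$$
G(z)\to G(z^0)\quad\text{uniformly on } I.\tag{9}
$$

*Moreover, for every fixed $y\in\mathbb R^n$,*

$$
G\big(z+\tau(y-z)\big)=(1-\tau)G(z)+\tau\big[\ell(y)+o(1)\big]\quad\text{as } z\to z^0,\ \tau\downarrow0.\tag{10}
$$

**Proof.** Since $I$ is compact, $\nabla G(x)\to\nabla G(z^0)$ uniformly on $I$ as $x\to z^0$. The mean value theorem, applied at each $\eta$, gives

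$$
G(x)=G(z)+\langle\nabla G(z^0),x-z\rangle+o(\|x-z\|)\quad\text{as } x,z\to z^0.
$$

This contains (8). For $x=z+\tau(y-z)$ the right hand side equals

$$
(1-\tau)G(z)+\tau\big[G(z)+\langle\nabla G(z^0),y-z\rangle+o(1)\big],
$$

and the bracket tends uniformly to $\ell(y)$ by (9). ∎

A single step toward $z^1$ now proves (3) and (4) together.

**Proposition 2.5** *Let the differential uniform dominance condition hold at $z^0$. Then there are $\varepsilon,L>0$ such that*

$$
d\big(z,\Phi(p)\cap\Phi(p_0)\big)\le L\alpha(p,p_0)
$$

*whenever $\alpha(p,p_0)\le\varepsilon$, $\|z-z^0\|\le\varepsilon$ and $z\in\Phi(p)\cup\Phi(p_0)$.*

**Proof.** Fix $0<c<\min_I\ell(z^1)$. By (10) there is $r\in(0,1]$ such that

$$
G\big(z+\tau(z^1-z)\big)\ge(1-\tau)G(z)+c\tau\qquad\text{for }\|z-z^0\|\le r,\ 0\le\tau\le r.
$$

Put $\varepsilon=\min\{r,cr/4\}$. For $p$ and $z$ as in the statement, set

$$
\delta=\alpha(p,p_0),\qquad\tau=4\delta/c,\qquad x=z+\tau(z^1-z)\in Z.
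$$

By (2) we have $G(z)\ge-2\delta$, so $G(x)\ge-2\delta+4\delta=2\delta$. By (2) again, $x\in\Phi(p)\cap\Phi(p_0)$. Finally, $\|x-z\|\le L\delta$ with $L=4(\|z^1-z^0\|+r)/c$. ∎

Together, Theorems 2.1 and 2.2 and Proposition 2.5 give the stability result of [3].

**Corollary 2.6** *Let $f$ be locally Lipschitz, let $\Psi(p_0)$ be nonempty and bounded, and let the differential uniform dominance condition hold at each of its points. Then conclusions* (a)–(c) *of Theorem 2.1 hold for every bounded open set $Q\supset\Psi(p_0)$.*

## 3 Sensitivity of the Optimal Value

### 3.1 Optimality Conditions

Throughout Section 3, $f$ is continuously differentiable. When a point $\hat z$ is under consideration, $\ell$ and $z^1$ refer to Definition 2.3 with $z^0=\hat z$.

Let $\mathcal U$ be the cone of nondecreasing right continuous functions $u:\mathbb R\to\mathbb R$ that vanish on $(-\infty,a)$ and are constant on $[b,\infty)$. The relation $u(\xi)=\lambda(I\cap(-\infty,\xi])$ identifies them with the finite nonnegative measures $\lambda$ on $I$. We always pair $u$ and $\lambda$ in this way. By Fubini's theorem, for every pair $p=(\mu,\nu)$ of finite signed measures,

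$$
\int_IG_p(z)\,d\lambda=\int u(g(z,v))\,\mu(dv)-\int u\,d\nu.\tag{11}
$$

The Lagrangian of [3, 5] can thus be written as

$$
\mathcal L(z,u)=f(z)-\int u(g(z,v))\,\mu_0(dv)+\int u\,d\nu_0=f(z)-\int_IG(z)\,d\lambda .
$$

The set $\hat U(\hat z)$ of *dual utility functions* at $\hat z$ consists of all $u\in\mathcal U$ with

$$
-\nabla\mathcal L(\hat z,u)\in N_Z(\hat z),\qquad\int u(g(\hat z,v))\,\mu_0(dv)=\int u\,d\nu_0,\tag{12}
$$

where $N_Z$ is the normal cone. These two conditions amount to one inequality.

**Lemma 3.1** *Let the differential uniform dominance condition hold at $\hat z\in\Phi(p_0)$. A function $u\in\mathcal U$ belongs to $\hat U(\hat z)$ if and only if*

$$
\int_I\ell(y)\,d\lambda\le\langle\nabla f(\hat z),y-\hat z\rangle\quad\text{for all }y\in Z.\tag{13}
$$

**Proof.** By (8), $\nabla\mathcal L(\hat z,u)=\nabla f(\hat z)-\int_I\nabla G(\hat z)\,d\lambda$. Hence (13) says that

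$$
\int_IG(\hat z)\,d\lambda\le\langle\nabla\mathcal L(\hat z,u),y-\hat z\rangle\quad\text{for all } y\in Z.
$$

The left side is nonnegative and the right side vanishes at $y=\hat z$. So the inequality holds exactly when the left side is zero and the right side is nonnegative on $Z$. This is (12). ∎

### 3.2 Upper Bound

Fix finite signed measures $\gamma$ on $\mathbb R^s$ and $\sigma$ on $\mathbb R$, and put

$$
p_t=(\mu_t,\nu_t)=(\mu_0+t\gamma,\ \nu_0+t\sigma),\qquad D=G_{(\gamma,\sigma)}.
$$

Then $G_{p_t}=G+tD$. The bounds are expressed through the quantity

$$
\Delta(\hat z,u)=-\int u(g(\hat z,v))\,\gamma(dv)+\int u\,d\sigma=-\int_ID(\hat z)\,d\lambda,
$$

where the second equality is (11). We shall use the following condition at $\hat z$.

**(C)** *The function $D:\mathbb R^n\times I\to\mathbb R$ is jointly continuous at every point of $\{\hat z\}\times I$.*

It follows from the continuity requirements in assumptions (ii) and (iii) of [3, Thm. 3.4]. As $I$ is compact, (C) implies that $D(z)\to D(\hat z)\in\mathcal C(I)$ uniformly as $z\to\hat z$.

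**Lemma 3.2** *Let the differential uniform dominance condition and* (C) *hold at $\hat z\in\Phi(p_0)$. For every $\kappa\in\mathbb R$, at least one of the following is true:*

(A) *there is $h\in\mathbb R^n$ with $\langle\nabla f(\hat z),h\rangle<\kappa$ and $\hat z+th\in\Phi(p_t)$ for all small $t>0$;*

(B) *there is $u\in\hat U(\hat z)$ with $\Delta(\hat z,u)\ge\kappa$.*

**Proof.** In $\mathbb R\times\mathcal C(I)$ consider the convex set

$$
S=\Big\{\big(\kappa\theta-\langle\nabla f(\hat z),y-\hat z\rangle,\ \ell(y)+\theta D(\hat z)\big): y\in Z,\ \theta>0\Big\}
$$

and the open convex cone $K$ of pairs whose two components are strictly positive.

Suppose that some $(y,\theta)$ gives a point of $S\cap K$. Then $h=(y-\hat z)/\theta$ satisfies $\langle\nabla f(\hat z),h\rangle<\kappa$. Put $\tau=t/\theta$. For small $t>0$ we have $\hat z+th=\hat z+\tau(y-\hat z)\in Z$, and (10) and (C) give

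$$
G_{p_t}(\hat z+th)=(1-\tau)G(\hat z)+\tau\big[\ell(y)+\theta D(\hat z)+o(1)\big]>0 .
$$

Thus (A) holds.

If $S\cap K=\emptyset$, we separate the two sets. Since $K$ is a cone, the separating functional can be taken nonnegative on $\operatorname{cl}K$ and nonpositive on $S$. It is given by a number $\lambda_0\ge0$ and a finite measure $\lambda\ge0$ on $I$, not both zero, with

$$
\lambda_0\big(\kappa\theta-\langle\nabla f(\hat z),y-\hat z\rangle\big)+\int_I\big[\ell(y)+\theta D(\hat z)\big]\,d\lambda\le0.\tag{14}
$$

This holds for all $y\in Z$ and $\theta>0$, and by continuity also for $\theta=0$. We make three substitutions in (14).

- Take $(y,\theta)=(z^1,0)$. As $\ell(z^1)>0$, the equality $\lambda_0=0$ would force $\lambda=0$. So we may normalize $\lambda_0=1$.
- Take $\theta=0$. This gives (13), so $u\in\hat U(\hat z)$.
- Take $(y,\theta)=(\hat z,1)$. As $\ell(\hat z)=G(\hat z)\ge0$, this gives $\kappa\le\Delta(\hat z,u)$.

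Thus (B) holds. ∎

The lemma contains the multiplier rule [3, Thm. 3.1]. For $\gamma=0$, $\sigma=0$ and $\kappa=0$, alternative (A) is impossible at a local minimum. Hence $\hat U(\hat z)\ne\emptyset$ at every local minimum satisfying the differential uniform dominance condition. Also, (13) with $y=z^1$ bounds the masses $\lambda(I)$. At such a point, $\sup_{u\in\hat U(\hat z)}\Delta(\hat z,u)$ is therefore finite for every direction $(\gamma,\sigma)$.

**Theorem 3.3** *Let $\Psi(p_0)$ be nonempty, and let the differential uniform dominance condition and* (C) *hold at each of its points. Then*

$$
\limsup_{t\downarrow0}\frac{\varphi(p_t)-\varphi(p_0)}{t}\le\inf_{\hat z\in\Psi(p_0)}\ \sup_{u\in\hat U(\hat z)}\Delta(\hat z,u).
$$

**Proof.** Take $\hat z\in\Psi(p_0)$ and any $\kappa>\sup_{u\in\hat U(\hat z)}\Delta(\hat z,u)$. Then (B) fails, so (A) holds. For all small $t>0$ we obtain

$$
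\varphi(p_t)\le f(\hat z+th)\le\varphi(p_0)+\kappa t .
$$

Since $\kappa$ and $\hat z$ were arbitrary, the bound follows. ∎

**Remark 3.4** As observed in [3], step functions with at most $n+1$ jumps suffice in the supremum. Indeed, for $u\in\hat U(\hat z)$ the measure $\lambda$ is carried by the compact set $\{\eta\in I:G(\hat z,\eta)=0\}$. By Carathéodory's theorem for cones, some nonnegative measure with at most $n+1$ atoms in this set gives the same integral of the continuous map $(\nabla G(\hat z),D(\hat z)):I\to\mathbb R^{n+1}$. This replacement preserves (12) and $\Delta$.

### 3.3 Lower Bound

The lower bound comes from inserting the perturbed solutions into (13).

**Theorem 3.5** *Let the differential uniform dominance condition hold at $\hat z\in\Psi(p_0)$. Suppose that, for some $L$ and all small $t>0$, there are $z_t\in\Psi(p_t)$ with $\|z_t-\hat z\|\le Lt$. Suppose also that $\mu_{t_0}$ is a nonnegative measure for some $t_0>0$, or that* (C) *holds at $\hat z$. Then*

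$$
\liminf_{t\downarrow0}\frac{\varphi(p_t)-\varphi(p_0)}{t}\ge\sup_{u\in\hat U(\hat z)}\Delta(\hat z,u).
$$

**Proof.** Let $u\in\hat U(\hat z)$. We use (13), then (8), then the feasibility relation $G(z_t)+tD(z_t)\ge0$:

$$
\begin{aligned}
f(z_t)-f(\hat z)&=\langle\nabla f(\hat z),z_t-\hat z\rangle+o(t)\ \ge\ \int_I\ell(z_t)\,d\lambda+o(t)\\
&=\int_IG(z_t)\,d\lambda+o(t)\ \ge\ -t\int_ID(z_t)\,d\lambda+o(t).
\end{aligned}
$$

Since $D$ is bounded, Fatou's lemma completes the proof provided that $\limsup_{t\downarrow0}D(z_t,\eta)\le D(\hat z,\eta)$ for every $\eta\in I$. Under (C) this is immediate. If $\mu_{t_0}\ge0$, it follows from (6) and (9), because $t_0D=G_{p_{t_0}}-G$. ∎

The two bounds give the derivative formula of [3, Cor. 3.8].

**Corollary 3.6** *Let $\hat z$ be the unique solution of* (1)*, and let the differential uniform dominance condition and* (C) *hold at $\hat z$. Suppose that, for some $L$ and all small $t>0$, there are $z_t\in\Psi(p_t)$ with $\|z_t-\hat z\|\le Lt$. Then the directional derivative of the optimal value exists, is finite, and equals*

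$$
\varphi'\big(p_0;(\gamma,\sigma)\big)=\sup_{u\in\hat U(\hat z)}\Big\{-\int u(g(\hat z,v))\,\gamma(dv)+\int u\,d\sigma\Big\}.
$$

**Remark 3.7** Apart from weaker assumptions, our statements differ from the wording of the preprint [3] in three places. One example shows that each change is necessary. Take $n=s=1$, $f(z)=z$, $g(z,v)=z+v$, $Z=[-\frac12,\frac12]$ and $I=[0,\frac14]$. Let $\mu_0$ be uniform on $[-1,1]$ and $\nu_0$ uniform on $[-\frac12,\frac12]$. Then $G(z,\eta)=(z+\eta)/2$, the solution is $\hat z=0$, and Definition 2.3 holds with $z^1=\frac12$. The only measure satisfying (13) is $\lambda=2\delta_0$, where $\delta_x$ is the unit mass at $x$.

1. Functions in $\mathcal U$ must be allowed to jump at $a$, as they do in formula (20) of [3]. The printed requirement $u(a)=0$ would make $\hat U(\hat z)$ empty here.

2. Formula (22) of [3] omits the minus sign before the integral against $\gamma$, although the sign is present at the end of its proof. For $\gamma=\delta_{-2}-\mu_0$ and $\sigma=0$ we have $\varphi(p_t)=t/(1-t)$ for small $t$. The derivative is $1=\Delta(\hat z,u)$, whereas the opposite sign would give the upper bound $-1$.

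3. Theorem 3.7 of [3] states no continuity assumption on the perturbation. There $\varphi$ is defined on pairs of probability measures, so $\mu_t\ge0$ is implicit and Theorem 3.5 applies. For arbitrary signed $\mu_t$ the bound is false. With $\gamma=\delta_2-\delta_0$ and $\sigma=0$, the function $D$ is the indicator of $\{z<\eta\}$ on $Z\times I$. Then $\Delta(\hat z,u)=0$, while $\varphi(p_t)=z_t=-2t$ for small $t$.
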